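# Testing Statistical Functionals for Two-Sample Problems: Optimality of Every Order

Claude

*Autonomous unpublished manuscript*

## Introduction

Two independent samples of total size $n$ are drawn from unknown distributions $P$ and $Q$. For a real functional $k$ of $(P,Q)$ we consider the problems

$$k\le a\quad\text{against}\quad k>a, \tag{1}$$

$$k=a\quad\text{against}\quad k\ne a. \tag{2}$$

Ostrovski [Os], extending the one-sample theory of [PW2] and [Ja], proved that the test built from the canonical gradient at a foot point has the best limiting local power among asymptotically unbiased tests. In his applications the foot point is estimated, and the limit does not change. Two questions remain. Can the resulting tests be improved in the terms that the limit discards? And what does it cost not to know the foot point?

At order $n^{-1/2}$ no improvement is possible, because first-order efficiency implies second-order efficiency [Pf2, BCZ]. For functionals on general models this theory is developed in [PW3]. In parametric models the implication fails at order $n^{-1}$, where the curvature of the model makes the best test depend on the alternative [Ef, PW1, Am]. This obstruction vanishes in full exponential families; see [Pf1] for the normal Behrens–Fisher problem. In nonparametric settings, expansions of power have been obtained for particular classes of tests [BZ, Ch, Br]. To our knowledge, no sharp bound beyond order $n^{-1/2}$ was available for arbitrary unbiased tests of (1) or (2).

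We prove that in the full nonparametric model the obstruction never appears. For smooth statistics, **first-order efficiency implies efficiency of every order**. For example, let $\varphi_n^*$ be the studentized Wilcoxon test. For all $r,\sigma_0>0$ there is a constant $C$ such that

$$E_{P,Q}\,\varphi\le E_{P,Q}\,\varphi_n^*+C\sup_{k(P',Q')=a}\bigl|E_{P',Q'}(\varphi-\varphi_n^*)\bigr|+Cn^{-r}. \tag{3}$$

This holds for all comparable sample sizes, every test $\varphi$, and every alternative whose canonical gradient has norm at least $\sigma_0$. The inequality involves no foot point, no curve of alternatives and no Cramér condition.

Chapter 1 introduces the model and an algebra of polynomials in the empirical process. Chapter 2 expands smooth functionals in this algebra. They include the Wilcoxon functional, the invariant functionals with smooth scores, and smooth functions of bounded means.

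Chapter 3 proves (3) and its two-sided counterpart (Theorem 3.6). The Lehmann–Scheffé theory does not apply, because the hypothesis is not linear in the natural parameter. It is replaced by a division lemma, which supplies the multipliers for a generalized Neyman–Pearson argument to any prescribed order.

Chapter 4 constructs tests whose level is $\alpha+O(n^{-r})$. For smooth functions of two means they are uniformly most powerful unbiased up to $O(n^{-r})$, for any given $r$, when the observations have an absolutely continuous component. For all smooth functionals, under Cramér's condition on the gradient, this holds up to $O(n^{-2+\gamma})$ for every $\gamma>0$.

Chapter 5 computes the exact price of the unknown foot point. For the Wilcoxon functional at a continuous $P=Q$, with equal sample sizes, it is $(4+u_{1-\alpha}^2)/5$ observations.

## 1 Foundations

This chapter fixes the model and the way in which errors are measured.

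### 1.1 The two-sample model

Let $\mathcal P$ and $\mathcal Q$ be families of probability measures on $\Omega_1$ and $\Omega_2$. We assume that each family contains, together with $P$, all probability measures $(1+g)P$ with $|g|\le 1/2$. Examples are all distributions, all continuous distributions, and all distributions dominated by a given measure.

Put $n=n_1+n_2$, $d_i=n_i/n$ and $\varepsilon=n^{-1/2}$, and assume $d_i\ge d_0>0$. On the disjoint union $\Omega$ of $\Omega_1$ and $\Omega_2$ we identify $(P,Q)$ with

$$\mu=d_1P+d_2Q .$$

The scalar product $\langle\cdot,\cdot\rangle$ of $L_2(\mu)$ is the weighted one of [Os, Section 4.4]. The observations are $\omega_1,\dots,\omega_n\in\Omega$ and their empirical measure is $\hat\mu$. We write

$$\mathbb G=\mathbb G_\mu=\sqrt n(\hat\mu-\mu),\qquad \mathbb G(f)=\int f\,d\mathbb G .$$

A *tangent* at $\mu$ is a bounded measurable $g$ with $\int_{\Omega_1}g\,dP=\int_{\Omega_2}g\,dQ=0$. The measure $\mu_g=(1+g)\mu$ has likelihood ratio $L_g=\prod_i(1+g(\omega_i))$. Independence gives, also for complex tangents,

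$$E_\mu|L_g|^2\le\exp\Bigl(n\int|g|^2d\mu\Bigr). \tag{1.1}$$

### 1.2 Tame polynomials

Constants $C$ may change from line to line. They may depend on the functionals and statistics considered, on fixed lower bounds such as $d_0$, and on the orders of the expansions. They never depend on $n$, $\mu$ or a competing test. The letter $\ell$ stands for a bound of the form $C(\log n)^C$. Throughout, $n$ is large.

For a given integer $R$ we write $U\simeq V$ if $|U-V|\le\ell n^{-R}$ outside an event of probability at most $\ell n^{-R}$.

**Definition 1.1 (tame polynomial).** A tame polynomial is a finite sum

$$p=\sum_\iota c_\iota\prod_{i=1}^{j_\iota}\mathbb G(f_{\iota i}),\qquad |f_{\iota i}|\le1,\quad 0\le j_\iota\le C,\quad \sum_\iota|c_\iota|\le\ell .$$

It may depend on $n$ and $\mu$. The number of terms is unrestricted.

Sums and products of tame polynomials are tame.

**Lemma 1.2.** *A tame polynomial satisfies $\|p\|_{L_q}\le\ell q^C$ for all $q\ge2$. Hence, for every $R$, $|p|\le\ell$ outside an event of probability $n^{-R}$.*

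*Proof.* Hoeffding's inequality gives $\|\mathbb G(f)\|_{L_q}\le C\sqrt q$ for $|f|\le1$. Apply the inequalities of Hölder and Minkowski, and then Markov's inequality with $q=R\log n$. ∎

## 2 Expansion of statistical functionals for the two-sample problem

We describe a class of functionals that is closed under all operations needed later.

**Definition 2.1 (smooth functional).** A *basic kernel* is a finite product of factors

$$f(x_i),\qquad \mathbf 1\{v(x_i)\ge v(x_j)\},\qquad J\bigl(Q\{v\le v(x_i)\}\bigr)$$

in variables $x_1,x_2,\ldots\in\Omega$. Here $f$ is bounded and measurable, $v$ is real and measurable, and $J\in C^\infty[0,1]$. Different factors may use different functions. Integrating all variables against $\mu$ gives a *basic functional*.

A *smooth functional* is a $C^\infty$ function of finitely many basic functionals and bounded numerical sequences. A *smooth kernel* is a finite sum of terms, each of which is a smooth functional times a basic kernel with some variables integrated against $\mu$.

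Since $d_i=\mu(\Omega_i)\ge d_0$, the functionals $1/d_i$ are smooth. Smooth kernels are closed under sums, products, identification of variables, and integration against $\mu$, $P$ or $Q$. They are bounded, they are $C^\infty$ along finite-dimensional linear families of tangents, and

$$\sup_x|\kappa(x;\mu_g)-\kappa(x;\mu)|\le C\|g\|_\infty . \tag{2.1}$$

**Example 2.2.** The following functionals from [Os, Chapter 2] are smooth:

- the Wilcoxon functional $\int F_Q\,dP$;
- the invariant functionals $\int J(F_Q)\,dP$ with $J\in C^\infty[0,1]$;
- smooth functions of $\int f_1dP$ and $\int f_2dQ$ with bounded $f_1,f_2$.

The next lemma uses the classical logarithmic bound for triangular truncation, cf. [KP].

**Lemma 2.3.** *For a smooth kernel $\kappa$ of $j$ variables and every $R$, there is a tame polynomial $p$ with $\int\kappa\,d\mathbb G^{\otimes j}\simeq p$.*

*Proof.* For fixed $\mu$, only the indicators depend on more than one variable. Put $c(x)=\lceil 2^M\mu\{v\le v(x)\}\rceil$ and replace $\mathbf 1\{v(x)\ge v(y)\}$ by $\mathbf 1\{c(x)\ge c(y)\}$. These differ only if $v(x)<v(y)$ and $c(x)=c(y)$. That set avoids the diagonal and has $\mu\otimes\mu$-measure at most $2^{-M}$. Since $|\mathbb G|\le\sqrt n(\hat\mu+\mu)$, the replacements change the integral by at most $Cn^{j/2}2^{-M}$ in $L_1$. Take $M$ of order $C\log n$ with $C$ large.

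Now split $\{c(x)\ge c(y)\}$ according to the first binary digit in which $c(x)$ and $c(y)$ differ. Its indicator is a sum of at most $M+2$ terms $f(x)f'(y)\mathbf 1\{b(x)=b(y)\}$, where $f,f'$ are indicators and $b$ has finite range. The last factor is the average of $\zeta_{b(x)}\zeta_{b(y)}$ over all sign vectors $\zeta$. Multiplying out gives a tame polynomial. ∎

**Lemma 2.4 (von Mises expansion).** *For a smooth functional $k$ there are smooth kernels $k_1,k_2,\dots$ such that, for every $M$,*

$$k(\nu)=k(\mu)+\sum_{j=1}^M\int k_j\,d(\nu-\mu)^{\otimes j}+\mathrm{rem}.$$

*For $\nu=\mu_g$ the remainder is at most $C\|g\|_\infty^{M+1}$. For $\nu=\hat\mu$ and every $R$, it is at most $\ell\varepsilon^{M+1}$ outside an event of probability $\ell n^{-R}$.*

*Proof.* In a basic functional write $\nu=\mu+\Delta$. The argument of a factor $J$ changes by

$$d_2^{-1}\int_{\Omega_2}\mathbf 1\{v(x)\ge v(y)\}\,d\Delta(y).$$

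Uniformly in $x$, this is at most $C\|g\|_\infty$ in the first case. In the second it is at most $\ell\varepsilon$ with the stated probability, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Taylor's formula for the factors $J$ therefore gives a polynomial in $\Delta$ with smooth kernels, plus a remainder of the required size. A term of degree $j$ is at most $C\|g\|_\infty^j$ in the first case, and at most $\ell\varepsilon^j$ in the second, by Lemmas 2.3 and 1.2. Insert these expansions in Taylor's formula for the outer function, and move the terms of degree above $M$ into the remainder. ∎

From now on $k$ is a fixed smooth functional of $(P,Q)$, and $H=\{k=a\}$. Let $\hat k$ be $k_1$ centred on $\Omega_1$ and on $\Omega_2$. On $\Omega_i$ it equals $\tilde k_i/d_i$, where $\tilde k_1,\tilde k_2$ are the components of the canonical gradient. Put

$$\sigma^2=\sigma^2(\mu)=\langle\hat k,\hat k\rangle,\qquad e=e_\mu=\hat k/\sigma,\qquad Z=\mathbb G(e).$$

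Then $\sigma^2$ is a smooth functional, and $\sigma Z$ is the test statistic of [Os] at the foot point $\mu$. Let $N$ be the space of tangents orthogonal to $e$.

**Definition 2.5 (expandable statistic).** A sequence of statistics $T$ is *expandable* if, for all $\sigma_0>0$ and $R$, uniformly over $\sigma(\mu)\ge\sigma_0$,

$$T\simeq\sqrt n\,(k(\mu)-a)+\sigma\,(Z-b+\varepsilon p) \tag{2.2}$$

under $\mu$, with a number $|b|\le C$ and a tame polynomial $p$.

**Example 2.6.** By Lemmas 2.3 and 2.4, the statistic

$$T=\sqrt n\,(k(\hat\mu)-a)-c(\hat\mu) \tag{2.3}$$

is expandable for every smooth functional $c$. This remains true if $c$ is a multiple of the square root of a smooth functional that is at least $\sigma^2-C/n$. Indeed, smoothing the square root near zero changes $T$ only on an event of negligible probability.

## 3 Optimal testing of every order

The one-sided and two-sided problems are treated together. We put $m=1$ for problem (1) and $m=2$ for problem (2).

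### 3.1 Gradient tests and their behaviour on the hypothesis

**Definition 3.1 (gradient test).** Let $T_1,\dots,T_m$ be expandable and let $0\le\eta\le\varepsilon$. A test $\varphi^*$ is a *gradient test with blur $\eta$* if

$$\varphi^*=\mathbf 1\{T_1\cdots T_m>0\}\quad\text{whenever}\quad\min_i|T_i|>\eta .$$

The usual studentized tests have blur zero. For instance, $\sqrt n\,|k(\hat\mu)-a|>u\hat\sigma$ is the event $T_1T_2>0$ for $T_{1,2}=\sqrt n(k(\hat\mu)-a)\mp u\hat\sigma$.

**Definition 3.2.** For a bounded statistic $D$ and $U\subset H$ put

$$\delta_1(D,U)=\sup_{\nu\in U}|E_\nu D|,\qquad \delta_2(D,U)=\delta_1(D,U)+\sup_{\nu\in U}\,\sup_{g}\bigl|E_\nu[D\,\mathbb G_\nu(g)]\bigr| .$$

Here $g$ runs through the tangents at $\nu$ with $|g|\le1$, and an empty supremum is zero. Further let

$$U(\mu)=\{\mu_g\in H:\ \|g\|_\infty\le\varepsilon\log n\}.$$

If $D$ is the difference of two tests, $\delta_1$ compares their levels. The quantity $\delta_2$ also compares the slopes of their power functions on the local scale.

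**Remark 3.3.** Suppose that $E_\mu D\le0$ on the hypothesis, $E_\mu D\ge0$ on the alternative, and $\sigma>0$ on $U$. Then $\delta_m(D,U)=0$.

Indeed, for $\nu\in U$ the measure $\nu_{te}$ is an alternative for small $t>0$, so $E_\nu D=0$ by continuity. For $m=2$, the polynomial $t\mapsto E_{\nu_{tg}}D$ therefore has a local minimum at zero, and its derivative $\sqrt n\,E_\nu[D\,\mathbb G_\nu(g)]$ vanishes. In particular, $\delta_m(\varphi-\alpha,U)=0$ for every unbiased level $\alpha$ test $\varphi$.

### 3.2 The division lemma

Fix $R$ and a foot point $\nu\in H$ with $\sigma(\nu)$ bounded below. In this section $E$, $\mathbb G$, $e$, $Z$ and $N$ refer to $\nu$. Let $U\subset H$ contain all $\nu_g\in H$ with $\|g\|_\infty\le2\varepsilon$. A tame polynomial $w$ is called *controlled* if

$$|E[Dw]|\le\ell\bigl(\delta_m(D,U)+n^{-R}\bigr)\qquad\text{for all statistics }|D|\le1 .$$

Define $\mathrm{He}_j$ by $\exp(xz-x^2s/2)=\sum_j\mathrm{He}_j(z;s)x^j/j!$.

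**Lemma 3.4.** *Let $f\in N$, $|f|\le1$, $0\le i<m$ and $0\le j\le C$. There is a controlled polynomial*

$$w_{ij}=Z^i\,\mathrm{He}_j\bigl(\mathbb G(f);\langle f,f\rangle\bigr)+\varepsilon p$$

*with $p$ tame. All bounds are uniform in $f$, and $w_{01}=\mathbb G(f)$.*

*Proof.* We first construct a curve that almost lies in $H$. By Lemma 2.4, for real $|x|,|y|\le1$,

$$\frac{k(\nu_{\varepsilon(xf+ye)})-a}{\varepsilon\sigma}=y+\varepsilon W(x,y)+O(n^{-R}).$$

The polynomial $W$ has bounded degree, bounded coefficients, and no constant or linear terms. Iterate $y\mapsto-\varepsilon W(x,y)$ a total of $2R$ times, starting at zero. This map contracts by a factor $C\varepsilon$. The result is $y=\varepsilon\pi(x)$, which solves $y+\varepsilon W(x,y)=O(n^{-R})$. Here $\pi$ is a polynomial of bounded degree with bounded coefficients, and $\pi(0)=\pi'(0)=0$. Put

$$g_{x,y}=\varepsilon\bigl(xf+(\varepsilon\pi(x)+y)e\bigr).$$

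By the intermediate value theorem, for each $x\in[-1,1]$ there is $y_x=O(n^{-R})$ such that $\nu^x:=\nu_{g_{x,y_x}}$ lies in $U$.

Define $w_{ij}=\partial_y^i\partial_x^jL_{g_{x,y}}$ at $x=y=0$. The identity

$$\log L_g=\sum_{l\ge1}\frac{(-1)^{l-1}}l\Bigl(n\int g^l\,d\nu+\sqrt n\,\mathbb G(g^l)\Bigr) \tag{3.1}$$

shows that

$$\log L_{g_{x,y}}=x\,\mathbb G(f)+yZ-\tfrac12\bigl(x^2\langle f,f\rangle+y^2\bigr)+\varepsilon\sum_{l+l'\ge1}x^ly^{l'}p_{ll'},$$

where each $p_{ll'}$ is tame. This gives the stated form of $w_{ij}$. Since $\pi'(0)=0$, we have $w_{01}=\mathbb G(f)$.

It remains to bound $E[Dw_{ij}]$. Put $\Gamma(x,y)=E[DL_{g_{x,y}}]$. By (1.1), this polynomial is bounded by $C$ for complex $|x|,|y|\le2$. Cauchy's estimates bound its first two $y$-derivatives for $|y|\le 1$. For $x\in[-1,1]$,

$$\Gamma(x,y_x)=E_{\nu^x}D,\qquad \partial_y\Gamma(x,y_x)=E_{\nu^x}\Bigl[D\,\mathbb G_{\nu^x}\Bigl(\frac e{1+g_{x,y_x}}\Bigr)\Bigr].$$

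Hence $\Gamma_i(x)=\partial_y^i\Gamma(x,0)$ is bounded by $C$ on the disc $|x|\le2$, and by $C(\delta_m+n^{-R})$ on $[-1,1]$.

Its Taylor polynomial of degree $M=\lceil R\log_2n\rceil$ differs from it by at most $Cn^{-R}$ on $[-1,1]$. Markov's inequality $\|\Theta'\|_\infty\le M^2\|\Theta\|_\infty$, valid on $[-1,1]$ for polynomials $\Theta$ of degree at most $M$, now gives

$$|E[Dw_{ij}]|=|\Gamma_i^{(j)}(0)|\le CM^{2j}(\delta_m+n^{-R}).\qquad∎$$

**Lemma 3.5 (division lemma).** *Let $t_i=Z-b_i+\varepsilon p_i$, with $|b_i|\le C$ and $p_i$ tame, and put $s=t_1\cdots t_m$. Every tame polynomial $p$ has a representation*

$$p=w+sq+n^{-R}p'$$

*with $w$ controlled and $q,p'$ tame.*

*Proof.* It suffices to prove the representation with $\varepsilon$ in place of $n^{-R}$, since that step can be repeated $2R$ times on the remainder.

Each factor $\mathbb G(f)$ equals $\langle f,e\rangle Z+\mathbb G(f^\perp)$ with $f^\perp\in N$ and $|f^\perp|\le C$. Divide each power of $Z$, with remainder, by $\prod_i(Z-b_i)$. This product differs from $s$ by $\varepsilon$ times a tame polynomial. Up to terms $sq+\varepsilon p'$, we are left with monomials $Z^i\prod_l\mathbb G(f_l)$, where $i<m$ and $f_l\in N$.

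Polarization turns such products into powers $\mathbb G(f)^j$ with $f\in N$ and $|f|\le1$. Powers are combinations of Hermite polynomials with bounded coefficients. Lemma 3.4 applies to each resulting term, and the absolute values of the coefficients sum to at most $\ell$. ∎

### 3.3 The main theorem

**Theorem 3.6 (optimality of every order).** *Let $\varphi^*$ be a gradient test with blur $\eta$, and let $r,\sigma_0>0$. For every test $\varphi$ and every $\mu\notin H$ with $\sigma(\mu)\ge\sigma_0$,*

$$\operatorname{sgn}(k(\mu)-a)^m\,E_\mu(\varphi-\varphi^*)\le C\,\delta_m\bigl(\varphi-\varphi^*,U(\mu)\bigr)+Cn^{-r}+\ell\,\eta\sup_{\nu\in U(\mu)}\mathbb P_\nu\Bigl(\min_i|T_i|\le\eta\Bigr).$$

For $\eta=0$ the last term disappears. For $m=1$ the theorem says that $\varphi^*$ both maximizes the power on the alternative and minimizes the rejection probability inside the hypothesis. Small $n$ are covered by enlarging $C$, which gives (3).

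*Proof.* Put $D=\varphi^*-\varphi$.

*Step 1: distant parameters.* Suppose $\sqrt n\,|k(\mu)-a|>K\sqrt{\log n}$. If $K$ is large, then (2.2) and Hoeffding's inequality show that, with probability $1-O(n^{-r})$, each $T_i$ has the sign of $k(\mu)-a$ and modulus above one. The assertion follows in this case. Fix such a $K$ and assume the opposite inequality.

*Step 2: choice of a foot point.* Lemma 2.4 gives

$$k(\mu_{-t\varepsilon e_\mu})=k(\mu)-t\varepsilon\sigma(\mu)+O(t^2\varepsilon^2).$$

So there is a $\vartheta$ with the sign of $k(\mu)-a$, and with $|\vartheta|\le2K\sqrt{\log n}/\sigma_0$, such that $\nu=(1-\vartheta\varepsilon e_\mu)\mu$ lies in $H$. By (2.1), $\sigma(\nu)\ge\sigma_0/2$. Section 3.2 applies with $U=U(\mu)$, and from now on all notation refers to $\nu$.

We have $\mu=\nu_{\vartheta\varepsilon h}$ with $h=e_\mu/(1-\vartheta\varepsilon e_\mu)$, and $\|h-e\|_\infty\le\ell\varepsilon$ by (2.1). The likelihood ratio $L=L_{\vartheta\varepsilon h}$ satisfies $EL^2\le n^{C_0}$ with $C_0=8K^2/\sigma_0^2$, by (1.1). Choose $R\ge2r+C_0+2$.

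Truncating (3.1) gives

$$L=e^{\vartheta A}\bigl(1+O(\ell n^{-R})\bigr),\qquad A=\mathbb G(h)-\vartheta/2+\vartheta\varepsilon p_0, \tag{3.2}$$

with $p_0$ tame. By (2.2), $T_i/\sigma\simeq t_i=Z-b_i+\varepsilon p_i$. Since $\mathbb G(h)-Z$ is $\varepsilon$ times a tame polynomial,

$$A_i:=A-t_i=a_i+\varepsilon q_i,\qquad a_i=b_i-\vartheta/2,$$

with $q_i$ tame. Put $\lambda=\max_ie^{\vartheta a_i}$. As the $b_i$ are bounded,

$$\lambda(1+\vartheta^2)\le C. \tag{3.3}$$

*Step 3: interpolation at the boundary of the test.* Let $F(x)=e^{\vartheta x}$. Let $I$ be the polynomial of degree below $m$ that interpolates $F$ at the random nodes $A_1,\dots,A_m$. With $s=t_1\cdots t_m$, Newton's formula reads

$$F(A)=I(A)+F[A_1,\dots,A_m,A]\,s, \tag{3.4}$$

where square brackets denote divided differences.

We expand $I$ in the nodes around $a_1,\dots,a_m$. For $m=1$ we have $\partial I/\partial A_1=F'(A_1)$. For $m=2$,

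$$\partial I(x)/\partial A_1=F[A_1,A_1,A_2]\,(x-A_2),$$

and symmetrically for $A_2$. Thus every derivative of positive order in the nodes involves only divided differences of order at least $m$. While $|A_i-a_i|\le\ell\varepsilon$, its coefficients as a polynomial in $x$ are therefore bounded by $\ell\lambda|\vartheta|^m$.

At the nodes $a_i$, the slope $\gamma_1$ of $I$ is zero for $m=1$, and at most $\lambda|\vartheta|$ in modulus for $m=2$. Taylor's formula, (3.2) and (3.3) yield

$$I(A)\simeq\gamma_0+\gamma_1\mathbb G(h)+\lambda\vartheta^m\varepsilon p,$$

with $|\gamma_0|,|\gamma_1|\le C$ and $p$ tame. Write $p=w+sq+n^{-R}p'$ by Lemma 3.5, and put

$$V=\gamma_0+\gamma_1\mathbb G(h)+\lambda\vartheta^m\varepsilon w,\qquad \rho=F[A_1,\dots,A_m,A]+\lambda\vartheta^m\varepsilon q .$$

Since $\ell\varepsilon\to0$,

$$|E[DV]|\le C\bigl(\delta_m(D,U(\mu))+n^{-R}\bigr). \tag{3.5}$$

*Step 4: the sign of $\rho$.* Let $G$ be the event on which the above approximations hold and the tame polynomials used are bounded by $\ell$. Then $\mathbb P(G^c)\le\ell n^{-R}$.

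By the Hermite–Genocchi formula, $\vartheta^{-m}F[A_1,\dots,A_m,A]$ is the integral of $F$ over the simplex of convex combinations of the nodes. On $G$ the integrand is at least $\lambda/2$ at one vertex, and its logarithm has gradient at most $\ell$. The integral is therefore at least $\lambda/\ell$. This exceeds $\lambda\varepsilon|q|$, so

$$\vartheta^m\rho\ge0\qquad\text{on }G. \tag{3.6}$$

The same formula gives $|\rho|\le\ell(1+L)$ on $G$. If in addition $\min_i|T_i|\le\eta$, then $A$ is within $\ell\varepsilon$ of a node, and $|\rho|\le\ell$.

*Step 5: conclusion.* Put $S=T_1\cdots T_m/\sigma^m$. By (3.2) and (3.4),

$$|L-V-\rho S|\le\ell n^{-R}(1+L)\qquad\text{on }G.$$

The Cauchy–Schwarz inequality gives $E[(L+|V|)\mathbf 1_{G^c}]\le\ell n^{(C_0-R)/2}$. Therefore

$$E_\mu D=E[DL]=E[DV]+E[\rho\,DS\,\mathbf 1_G]+O(n^{-r}).$$

Where $\min_i|T_i|>\eta$ we have $DS\ge0$, because $0\le\varphi\le1$. On the rest of $G$ we have $|\rho DS|\le\ell\eta$. The assertion follows from (3.5) and (3.6). ∎

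**Corollary 3.7.** *Let $\varphi^*$ be a gradient test with blur zero. For every $r$, the following statements hold uniformly over $\sigma(\mu)\ge\sigma_0$.*

1. *If $\varphi$ is another gradient test with blur zero, then*
$$|E_\mu(\varphi-\varphi^*)|\le C\delta_m(\varphi-\varphi^*,U(\mu))+Cn^{-r}.$$
2. *If neither error probability of a test $\varphi$ ever exceeds that of $\varphi^*$, then $|E_\mu(\varphi-\varphi^*)|\le Cn^{-r}$.*

*Proof.* For the first statement apply Theorem 3.6 in both directions. For the second combine it with Remark 3.3. If $\mu\in H$, use $\mu\in U(\mu)$. ∎

Thus, to every order, the power of a one-sided gradient test is determined by its level function on $H$.

## 4 Tests that are most powerful unbiased to high order

By Theorem 3.6, it remains only to make the level of a gradient test accurate. We use successive corrections of the critical value, an idea of Welch [We] that was carried over to functionals in [Ha] and [Wi]. A slight randomization provides the Edgeworth expansions that are needed.

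### 4.1 Smoothed Edgeworth expansions

Fix $c>0$, $r\ge2$ and $0<\gamma<1/4$. We consider two cases.

**(A)** For at least one sample, $|E\exp(\mathrm i\tau\tilde k_i)|\le1-c$ for all $|\tau|\ge1$. We put $\eta=n^{-1+\gamma}$.

**(B)** The functional is a smooth function of $\int f_1dP$ and $\int f_2dQ$, with $f_1,f_2$ bounded, and $\sigma\ge c$. The law of each $f_i$ dominates $c$ times Lebesgue measure on some interval of length $c$. We put $\eta=n^{-r}$. In this case all kernels below are built from the factors $f_i\mathbf 1_{\Omega_i}$ and $\mathbf 1_{\Omega_i}$ only.

The results of this section are uniform over all $\nu=\mu_g$ such that $\mu$ satisfies the chosen condition and $\|g\|_\infty\le5\varepsilon\log n$. On this set $\sigma$ is bounded below. In case (A) this follows from $1-|Ee^{\mathrm iX}|^2\le\operatorname{Var}X$. We may therefore treat $\sigma$ and $1/\sigma$ as smooth functionals.

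Let $\xi$ be independent of the data, with a $C^\infty$ density supported in $[-1,1]$. Let $\mathcal V$ be the algebra of finite sums of terms $\varepsilon^j\xi^{j'}\int\kappa\,d\mathbb G^{\otimes l}$, with $\kappa$ a smooth kernel and $j,j',l\ge0$. The standard normal density is $\Phi'$.

**Lemma 4.1.** *For $V\in\mathcal V$ there are polynomials $P_{V,j}$, depending linearly on $V$, whose coefficients are smooth functionals, with the following property. For every $M$, the function $f_V=\Phi'\sum_{j\le M}\varepsilon^jP_{V,j}$ satisfies*

$$E[Z^\beta Ve^{\mathrm itZ}]=\int z^\beta e^{\mathrm itz}f_V(z)\,dz+O(\varepsilon^{M+1}),\qquad\beta\in\{0,1\},\quad|t|\le n^{1/8}.$$

*Moreover $P_{1,0}=1$, and multiplying $V$ by $\varepsilon$ shifts the index $j$ by one.*

*Proof.* It suffices to treat $V=\int\kappa\,d\mathbb G^{\otimes l}$. Write $\mathbb G$ as $\varepsilon$ times the sum of the centred point masses at the observations. Group the resulting index tuples by their blocks of equal indices, and by the sample to which each block belongs.

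Let $\chi_i=E\exp(\mathrm it\varepsilon e(\omega))$ for $\omega$ from sample $i$. A group with $b_i$ blocks in sample $i$, and $b=b_1+b_2$, contributes

$$\varepsilon^l\,(n_1)_{b_1}(n_2)_{b_2}\,\chi_1^{n_1-b_1}\chi_2^{n_2-b_2}\;E\Bigl[\kappa'(\omega_1',\dots,\omega_b')\exp\Bigl(\mathrm it\varepsilon\sum_{j\le b}e(\omega_j')\Bigr)\Bigr].$$

Here $(n_i)_{b_i}$ is a falling factorial, the $\omega_j'$ are independent, and $\kappa'$ is a smooth kernel.

If $s$ blocks are singletons, then $\kappa'$ is centred in the corresponding variables. The Taylor series of the last expectation then starts with $(t\varepsilon)^s$. Since $l+s\ge2b$, no negative power of $\varepsilon$ occurs. Expanding $\log\chi_i$ as well gives $e^{-t^2/2}$ times a polynomial in $t$ and $\varepsilon$, with remainder

$$O\bigl(\varepsilon^{M+1}(1+|t|)^C|e^{-t^2/2}|\bigr).$$

Its inverse Fourier transform defines $f_V$. The estimates also hold for complex $t$ within distance one of the stated interval, so Cauchy's formula gives the case $\beta=1$. ∎

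In case (A), the next proof uses the conditioning argument familiar from $U$-statistics [BGZ]. Case (B) is a uniform version of the expansions in [BG].

**Lemma 4.2.** *Let $Y=Y'+\eta\xi/(\varepsilon\sigma)$, where $Y'\in\mathcal V$ does not involve $\xi$. For every $R$ and all large $M$, uniformly in $x$ and for $\beta\in\{0,1\}$,*

$$E\bigl[Z^\beta\mathbf 1\{Z+\varepsilon Y>x\}\bigr]=\int_x^\infty\sum_{j=0}^M\frac{\varepsilon^j}{j!}(-\partial_z)^j\bigl\{z^\beta f_{Y^j}(z)\bigr\}\,dz+O(n^{-R}). \tag{4.1}$$

*Proof.* Put $\chi(t)=E[Z^\beta e^{\mathrm it(Z+\varepsilon Y)}]$, and let $\tilde\chi$ be the Fourier transform of the integrand in (4.1). They agree at zero and have bounded derivatives. By Fourier inversion it suffices to bound $\int|\chi-\tilde\chi|\,dt/|t|$.

For $|t|\le n^{1/8}$, Taylor's formula for $e^{\mathrm it\varepsilon Y}$ and Lemma 4.1 give $|\chi-\tilde\chi|\le Cn^{-3(M+1)/8}$. The required moments of $Y$ are bounded by Lemma 4.1 at $t=0$. Beyond $n^{1/8}$, the function $\tilde\chi$ is negligible because of its Gaussian factor. Beyond $n^{\gamma/2}/\eta$, the function $\chi$ is negligible because the Fourier transform of the density of $\xi$ decays faster than every power.

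It remains to show that $E[Z^\beta e^{\mathrm it(Z+\varepsilon Y')}]$ is smaller than every power of $n$ for $n^{1/8}\le|t|\le n^{\gamma/2}/\eta$.

*Case (A).* Here $|t|\le n^{1-\gamma/2}$. By (2.1), the bound in (A) holds at $\nu$, with $c/2$ in place of $c$, for $1\le|\tau|\le Cn^{1/2-\gamma/2}$. Every characteristic function $\psi$ satisfies $1-|\psi(2\tau)|^2\le4(1-|\psi(\tau)|^2)$. For the sample in question we obtain

$$|\chi_i|\le\exp\bigl(-c'\min(1,t^2/n)\bigr).$$

Choose a set $I$ of $\lceil n^{\gamma/2}\max(1,n/t^2)\rceil$ observations from that sample. By Lemma 2.3 we may replace $Y'$ by a tame polynomial $p$. Write $p=p_0+p_1$, where $p_0$ arises by deleting the centred summands belonging to $I$ from every $\mathbb G(f)$. For each fixed $q$,

$$|t|\,\varepsilon\,\|p_1\|_{L_q}\le\ell\,|t|\sqrt{|I|}/n\le\ell n^{-\gamma/4}.$$

So $e^{\mathrm it\varepsilon p_1}$ can be replaced by a Taylor polynomial of fixed large degree.

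Given the observations outside $I$, each $Z^\beta p_1^j$ is a sum of functions of at most $C$ observations in $I$, whose supremum norms total at most $n^C$. Integrating over the other observations in $I$ gives the bound

$$n^C|\chi_i|^{|I|-C}\le n^C\exp(-c''n^{\gamma/2}).$$

*Case (B).* Here $Z$ is a linear form, and $Y'$ a polynomial with bounded coefficients, in a vector $X=(\mathbb G(f_i^j\mathbf 1_{\Omega_i}))_{i\le2,\,1\le j\le C}$. We have

$$|Ee^{\mathrm i\tau\cdot X}|\le\exp\bigl(-c'\min(|\tau|^2,n)\bigr). \tag{4.2}$$

To see this, consider the uniform component of one observation. At small frequencies use the nonsingular covariance of its powers, at large frequencies van der Corput's lemma, and in between compactness.

Multiply $Z^\beta e^{\mathrm it(Z+\varepsilon Y')}$, as a function of $X$, by a smooth cutoff at $|X|=\log n$. This causes a negligible error. The Fourier transform of the product has $L_1$-norm at most $n^C$, so by (4.2) the frequencies $|\tau|>n^{1/16}$ are negligible.

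For $|\tau|\le n^{1/16}$, consider the phase $t(Z+\varepsilon Y')-\tau\cdot X$ along a bounded direction in which $Z$ has derivative one. Its first derivative is $t(1+o(1))$ and its higher derivatives are $o(|t|)$. Repeated integration by parts disposes of these frequencies. ∎

### 4.2 One-sided and two-sided tests

Let $\mathcal M_c$ consist of all $\mu_g$ such that $\|g\|_\infty\le\varepsilon\log n$ and $\mu$ satisfies the chosen condition. Put $\rho_n=n^{-2+3\gamma}$ in case (A) and $\rho_n=n^{-r}$ in case (B).

**Theorem 4.3 (attainment).** *Let $0<\alpha<1$. For each of the problems (1) and (2) there are gradient tests $\varphi_n^*$, not depending on the foot point, such that*

$$\delta_m(\varphi_n^*-\alpha,U(\mu))\le Cn^{-r}\qquad\text{for all }\mu\in\mathcal M_c .$$

*For every test $\varphi$ and every $\mu\in\mathcal M_c\setminus H$,*

$$\operatorname{sgn}(k(\mu)-a)^m\,E_\mu(\varphi-\varphi_n^*)\le C\,\delta_m(\varphi-\alpha,U(\mu))+C\rho_n .$$

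*If $\varphi$ is unbiased at level $\alpha$, the first term on the right vanishes.*

*Proof.* Let $m=1$ and $u=u_{1-\alpha}$. In (2.3) take the critical value $u\sigma+\sum_{j=1}^M\varepsilon^jc_j$, with smooth functionals $c_j$ and $M\ge2r+2$. Reject if $T+\eta\xi>0$. This is a gradient test with blur $\eta$.

Under $\nu\in H$, Lemma 2.4 gives $(T+\eta\xi)/\sigma\simeq Z-u+\varepsilon Y$ to any order, with $Y$ as in Lemma 4.2. The main term of (4.1) is Lipschitz in $x$, so the error of this approximation is negligible. Treating $\eta/\varepsilon$ as a bounded parameter, we obtain the level

$$\alpha+\sum_{j=1}^M\varepsilon^j\alpha_j(\nu)+O(n^{-r-1})$$

with smooth functionals $\alpha_j$. The functional $c_j$ does not enter $\alpha_1,\dots,\alpha_{j-1}$, and it enters $\alpha_j$ only through the summand $-\Phi'(u)c_j/\sigma$. We can therefore choose $c_1,c_2,\dots$ successively so that all $\alpha_j$ vanish.

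For $m=2$ let $u=u_{1-\alpha/2}$. Use two statistics $T^\pm$ with critical values $\pm u\sigma+\sum_j\varepsilon^jc_j^\pm$, and reject if $(T^++\eta\xi)(T^-+\eta\xi)>0$. Outside a negligible event $T^+<T^-$, so (4.1) expands both $E_\nu\varphi_n^*$ and $E_\nu[\varphi_n^*Z]$. The leading terms are $\alpha$ and $0$. The functionals $c_j^\pm$ first appear in the $j$-th coefficients, through

$$\Phi'(u)\,(c_j^--c_j^+)/\sigma\qquad\text{and}\qquad-u\,\Phi'(u)\,(c_j^++c_j^-)/\sigma .$$

Both coefficients can thus be made zero. The slopes in directions $f\in N$ are then $O(\ell n^{-r-1})$, by the one-sided case of Lemma 3.4 for $w_{01}=\mathbb G(f)$. This proves the bound on $\delta_2$.

Finally, (4.1) gives

$$\mathbb P_\nu(|T|\le\eta)\le\mathbb P_\nu(|T+\eta\xi|\le2\eta)\le C\eta ,$$

and likewise for $T^\pm$. The last term in Theorem 3.6 is therefore at most $\ell\eta^2\le C\rho_n$. That theorem and Remark 3.3 complete the proof. ∎

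**Remark 4.4.** Taking $\varphi\equiv\alpha$ shows that $\varphi_n^*$ is itself unbiased on $\mathcal M_c$ up to $C\rho_n$. In case (B) the randomization can be omitted, since it acts with null probability $O(n^{-r})$ and $r$ may be increased beforehand. In case (A) the restriction to $n^{-2+3\gamma}$ comes from the randomization alone. Whether it can be removed is not decided here. Theorem 3.6 has no such restriction.

## 5 Applications and examples

We now compare the best similar test with the test that knows the foot point.

Fix $(P_0,Q_0)$ in $H$ satisfying (A), and write $\nu$ for the corresponding measure. Let $n_2/n$ converge, and put $u=u_{1-\alpha}$. For $\vartheta>0$ let $\mu_\vartheta$ have density proportional to $\exp(\vartheta\varepsilon e)$ on each $\Omega_i$. This is an implicit alternative in the least favourable direction.

Let $\psi_n$ reject for large $Z$, with exact level $\alpha$ at $\nu$. It is the test of [Os] with an exact critical value, and it is the Neyman–Pearson test of $\nu$ against $\mu_\vartheta$.

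Define a symmetric Hilbert–Schmidt operator $B$ on the closure of the tangents by

$$k(\nu_g)=a+\sigma\bigl(\langle e,g\rangle+\tfrac12\langle g,Bg\rangle\bigr)+O(\|g\|_\infty^3).$$

Let $\Pi$ be the orthogonal projection of $L_2(\nu)$ onto the closure of $N$. At the limiting sample proportions put

$$\mathfrak d=\frac12\,\|\Pi B\Pi\|_{\mathrm{HS}}^2+\frac{u^2}4\,\|\Pi(e^2)\|^2 . \tag{5.1}$$

**Theorem 5.1 (the price of the foot point).** *Every test sequence with $\delta_1(\varphi_n-\alpha,U(\mu_\vartheta))=o(1/n)$ satisfies*

$$\liminf_{n\to\infty}\;n\,E_{\mu_\vartheta}(\psi_n-\varphi_n)\ge\tfrac12\,\vartheta\,\Phi'(u-\vartheta)\,\mathfrak d .$$

*For the one-sided tests $\varphi_n^*$ of Theorem 4.3, case (A), the limit exists and equality holds.*

The leading term $\Phi(\vartheta-u)$ of the power drops by the same amount if the alternative is kept and $n$ is replaced by $n-\mathfrak d$. So $\mathfrak d$ measures the loss in observations, as in [HL]. That such losses are conditional variances is known from the parametric theory [BCZ].

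*Proof.* By Theorem 4.3 it suffices to treat $\varphi_n^*$. Let $z$ be the critical value of $\psi_n$. Lemma 4.2 with $Y'=0$ gives $\mathbb P(|Z-z|\le C\eta)=O(\eta)$, and hence

$$\int_z^\infty f_1=\alpha+O(\eta),\qquad E[(Z-z)\psi_n]=\int_z^\infty(x-z)f_1(x)\,dx+o(\varepsilon^2).$$

Here $f_1$ is the function $f_V$ for $V=1$. In particular $z=u+O(\varepsilon)$.

Outside a negligible event, $\varphi_n^*$ rejects exactly when $Z+\varepsilon V>z$, where $V=Y+(z-u)/\varepsilon$. Its level is $\alpha+O(n^{-r})$, so (4.1) gives $f_V(z)\to0$. Now apply (4.1) with the weight $Z-z$. The term $j=1$ vanishes, and we get

$$E[(Z-z)(\psi_n-\varphi_n^*)]=\tfrac12\varepsilon^2f_{V^2}(z)+o(\varepsilon^2).$$

The likelihood ratio is $\lambda_n\exp(\vartheta(Z-z))$ with $\lambda_n\to\Phi'(u-\vartheta)/\Phi'(u)$. Outside a negligible event, the two tests differ only where $|Z-z|\le\ell\varepsilon$, and this has probability at most $\ell\varepsilon$. Linearizing the exponential there costs $O(\ell\varepsilon^3)$. Thus

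$$n\,E_{\mu_\vartheta}(\psi_n-\varphi_n^*)=\tfrac12\,\vartheta\,\Phi'(u-\vartheta)\,\frac{f_{V^2}(z)}{\Phi'(u)}+o(1). \tag{5.2}$$

To identify the last quotient, differentiate $\sigma^2=\int\hat k^2d\nu$. This gives

$$\sigma(\nu_g)=\sigma\bigl(1+\langle\tfrac12e^2+Be,\,g\rangle\bigr)+O(\|g\|_\infty^2).$$

The linear and quadratic von Mises statistics converge jointly to Wiener integrals $I_1$ and $I_2$, the latter up to a constant, cf. [DM]. All their moments are bounded. Up to an additive constant, the limit of $V$ is therefore

$$V_\infty=\tfrac12I_2(B)-u\,I_1\bigl(\tfrac12e^2+Be\bigr),$$

where the argument of $I_1$ is centred on each $\Omega_i$. By Lemma 4.1 and $f_V(z)\to0$, the quotient in (5.2) tends to $\operatorname{Var}(V_\infty\mid I_1(e)=u)$.

Given $I_1(e)=u$, we have $I_2(B)=I_2(\Pi B\Pi)+2uI_1(\Pi Be)+\text{const}$. The terms containing $Be$ cancel, which leaves

$$V_\infty=\tfrac12I_2(\Pi B\Pi)-\tfrac u2\,I_1(\Pi(e^2))+\text{const}.$$

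The two integrals are uncorrelated and independent of $I_1(e)$. The variance is (5.1). ∎

**Application 5.2 (difference of two means).** Let $k=\int x\,dP-\int y\,dQ$, with observations in a bounded interval. The studentized test of [Os, Chapter 5] is a gradient test, so Theorem 3.6 applies to it. Under (B), a corrected critical value makes it most powerful unbiased up to any prescribed power of $n$.

Here $B=0$. If $m_{ij}$ is the $j$-th central moment in sample $i$, then $\sigma^2=m_{12}/d_1+m_{22}/d_2$ and

$$\mathfrak d=\frac{u^2}4\left[\frac1{\sigma^4}\sum_{i=1}^2\frac{m_{i4}-m_{i2}^2}{d_i^3}-\frac1{\sigma^6}\Bigl(\frac{m_{13}}{d_1^2}-\frac{m_{23}}{d_2^2}\Bigr)^2\right].$$

For normal skewness and kurtosis, and the optimal allocation $d_i\propto\sqrt{m_{i2}}$, this equals $u^2/2$. That is the deficiency of Student's test found in [HL].

**Application 5.3 (Wilcoxon functional).** The variance estimators of [Os, Chapter 5] and of [BM] are combinations of basic functionals of $\hat\mu$ with bounded coefficients. With normal critical values, the resulting tests are gradient tests by Example 2.6. Theorem 3.6 holds for them, with or without ties.

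Condition (A) holds uniformly over continuous $P,Q$ whose common part $P\wedge Q$ has mass at least $c_0>0$. Indeed, the image of $P\wedge Q$ under $F_Q$ has density at most one on $[0,1]$. For $|\tau|\ge1$ and any $\theta$, the subset of $[0,1]$ on which $\cos(\tau x-\theta)>1-\beta$ has length at most $C\sqrt\beta$. For small $\beta$ this gives (A) with $c=\beta c_0/2$. Theorem 4.3 therefore gives a test for the nonparametric Behrens–Fisher problem that is optimal through the terms of order $n^{-1}$ and $n^{-3/2}$.

Now let $P_0=Q_0$ be continuous, without loss of generality uniform on $[0,1]$. Put $l(x)=\sqrt{12}\,(x-\frac12)$, and let $A$ be the operator with kernel $\mathbf 1\{x\ge y\}-x+y-\frac12$. In the isometric coordinates $(\sqrt{d_1}\,g_1,\sqrt{d_2}\,g_2)$,

$$e=\bigl(\sqrt{d_2}\,l,\,-\sqrt{d_1}\,l\bigr),\qquad B=\sqrt{12}\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.$$

We have $A^*=-A$, $\|A\|_{\mathrm{HS}}^2=1/12$ and $Al=\sqrt3\,(x^2-x+\frac16)$. Hence $\|B\|_{\mathrm{HS}}^2=2$, $\|Be\|^2=1/5$ and $\langle e,Be\rangle=0$. It follows that

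$$\|\Pi B\Pi\|_{\mathrm{HS}}^2=2-\frac25=\frac85,\qquad\|\Pi(e^2)\|^2=\frac45\Bigl(\frac{d_2^2}{d_1}+\frac{d_1^2}{d_2}\Bigr),$$

and therefore

$$\mathfrak d=\frac{4+u^2}5+\frac{u^2}5\cdot\frac{(d_1-d_2)^2}{d_1d_2}.$$

For equal sample sizes and $\alpha=0.05$, not knowing the foot point costs about $1.34$ observations. No unbiased test can pay less.
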